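# Sharp thresholds for inference on weak latent factors under unknown cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Yan and Zheng (2024) asked when weak latent factors can be statistically inferred, and gave sufficient conditions. We give conditions that are also necessary. We consider an $N\times T$ panel with i.i.d. sub-Gaussian periods, a fixed number of factors, and well-conditioned, delocalized loadings of strength $\theta$. The noise covariance is well-conditioned, and its rows have $\ell_q$-sparsity $s$, $0\le q<1$, in an unknown pattern. Assume $\theta^2\gg1+\sqrt{N/T}$, the condition for consistent estimation. Then convex confidence regions for the factors, with asymptotically exact coverage and a diameter of the order of the PCA error, exist if and only if
$$\min\Big\{\frac{T\theta^2}{N},\ \frac{s}{\min(N,\sqrt{T\log T})^{1-q}}\Big\}\to0 .$$
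The necessity part leaves out one corner, $q=0$ with $s\gtrsim N$ and $N\ll\sqrt{T\log T}$. For $T\lesssim N\lesssim T\theta^2$ we also find the minimax rate for the coefficient of an observed regressor in a factor-augmented regression. This coefficient can be estimated as if the factors were observed if and only if
$$\theta^2\gg\min\big\{\sqrt T,\ sT^{q/2}/\log^{(1-q)/2}(sT^{q/2})\big\}.$$
The procedures run in polynomial time and do not estimate the sparsity pattern.

## 1 Introduction

Principal component analysis (PCA) is the standard way to extract latent factors from a large panel. Bai (2003) derived its limiting distribution when the factor strength $\theta$ is of order $\sqrt N$. Bai and Ng (2023), Jiang, Uematsu and Yamagata (2023) and Choi and Yuan (2024) allowed weaker factors. Fan, Yan and Zheng (2024), henceforth FYZ, showed that a polylogarithmic $\theta$ gives asymptotic normality when $N\asymp T$, even with cross-sectionally dependent noise.

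A normal limit yields a confidence region only once its variance can be estimated. Here the variance involves $B^\top\Sigma B$, where $B$ holds the loadings and $\Sigma$ is the noise covariance. The sample analogue of this matrix is identically zero, because PCA residuals are orthogonal to the estimated loadings. FYZ, like several earlier authors, assume that $\Sigma$ is sparse and threshold the residual covariance. This leaves two questions open. Is such an assumption needed by every procedure? If so, how much dependence can be tolerated at a given factor strength?

Theorem 1 answers both under the assumptions of Section 2, apart from the corner named in the abstract. Take exact sparsity, so that each row of $\Sigma$ has at most $s$ nonzero entries, and suppose that the factors are consistently estimable. There are two regimes.

- If $\theta^2\gtrsim N/T$, exact inference at the scale of the PCA error is possible precisely when $s\ll\min(N,\sqrt{T\log T})$. Stronger factors do not move this boundary, even when they are pervasive.
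- If $\theta^2\ll N/T$, such inference needs no sparsity. The error in the estimated loadings then dominates the variance, and its contribution can always be estimated.

The impossibility statements cover all convex confidence regions, whether or not they are built from PCA.

Theorem 2 treats factor-augmented regression, which FYZ list as a direction for future work. Here strength does compensate for dependence, and for $T\lesssim N\lesssim T\theta^2$ we find the exact trade-off. Let $N\asymp T$, $\theta^2=N^a$ with $a>0$, and $s\asymp N^b$. Then the coefficient of an observed regressor can be estimated as if the factors were known when
$$a>\min(1/2,\ b+q/2),$$
and it cannot when the reverse strict inequality holds. With bounded $s$ and $q=0$, any diverging strength suffices. With $q>0$, a polylogarithmic strength never does.

Both theorems rest on two constructions. The first is an estimator of the noise covariance along the estimated loadings, built from products of residuals. It needs neither Gaussian noise nor any upper bound on $N$ in terms of $T$. The second is a random sparse covariance matrix that the data cannot distinguish from a change in factor strength.

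Section 2 sets up the model, and Section 3 states the main results. Section 4 compares them with earlier work. Section 5 treats factor-augmented regression. Sections 6 and 7 discuss related work and open problems. All proofs are in the appendices.

## 2 Model, assumptions, and notation

### 2.1 Model setup

We observe
$$x_t=Bf_t+e_t,\qquad e_t=\Sigma^{1/2}z_t,\qquad t=1,\dots,T,$$
with $B\in\mathbb R^{N\times r}$ and $r$ known. In matrix form, $X=BF^\top+E$ and $E=\Sigma^{1/2}Z$.

Let $\hat\sigma_1^2\ge\dots\ge\hat\sigma_T^2$ be the eigenvalues of $X^\top X/T$. The PCA estimator $\hat F$ is $\sqrt T$ times the matrix of the top $r$ eigenvectors, and $\hat B=X\hat F/T$. Factors are identified only up to a change of basis. We use the basis that best matches $\hat F$:
$$H=(F^\top F)^{-1}F^\top\hat F,\qquad f_t^*=H^\top f_t .$$

### 2.2 Basic assumptions

Throughout, $N,T\to\infty$. The quantities $r$, $q\in[0,1)$, $\alpha\in(0,1)$ and $\kappa$ are fixed, and $\kappa$ exceeds a constant that depends only on $r$. The parameters $\theta$ and $s\ge4$ may vary with $(N,T)$.

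**Assumption 1.** The pairs $(f_t,z_t)$ are i.i.d., and $f_t$ is independent of $z_t$. The vector $f_t$ has mean zero, identity covariance and sub-Gaussian norm at most $\kappa$. The coordinates of $z_t$ are independent, with mean zero, unit variance and sub-Gaussian norm at most $\kappa$.

**Assumption 2.** The singular values of $B$ lie in $[\theta,\kappa\theta]$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Every row of $B$ and of $\Sigma^{1/2}B$ has norm at most $\kappa\theta/\sqrt N$.

**Assumption 3.** $\max_i\sum_j|\Sigma_{ij}|^q\le s$, with the convention $0^0=0$.

Up to constants, Assumption 3 is the sparsity assumption of FYZ. We write $\mathcal P$ for the class of laws satisfying Assumptions 1–3. Define
$$\nu^2=\theta^2+\frac NT,\qquad \varsigma=\frac{\nu}{\theta^2},\qquad \eta=\frac{\theta^2}{\nu^2},\qquad \varepsilon=\varsigma+T^{-1/2}.$$

**Assumption 4.** $\varsigma\to0$; equivalently, $\theta^2\gg1+\sqrt{N/T}$.

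The quantity $\varsigma$ is the order of the PCA error. It is also the minimax rate for estimating the factor space under white noise (Cai and Zhang, 2018).

### 2.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_1$ for the spectral norm, the Frobenius norm, the largest row norm and the largest absolute row sum. For a symmetric matrix $A$, $[A]_c$ is $A$ with its eigenvalues truncated to $[0,c]$. This is the Frobenius projection onto $\{0\preceq A\preceq cI\}$. Constants may depend on the fixed quantities, and all $O_P$ and $o_P$ statements are uniform over $\mathcal P$.

The amount of dependence enters through
$$s_T=sT^{q/2},\qquad \rho_0=\frac{s}{(T\log s_T)^{(1-q)/2}},\qquad \rho=\rho_0+\Big(\frac{s}{N^{1-q}}\Big)^{1/(2-q)} .$$
Thus $\rho\to0$ if and only if $s\ll\min(N,\sqrt{T\log T})^{1-q}$.

## 3 Main results

We will show that $\hat f_t-f_t^*$ has asymptotic covariance $H^\top\Omega H$, where
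$$\Omega=(B^\top B)^{-1}\,\Xi\,(B^\top B)^{-1},\qquad \Xi=B^\top\Sigma B+m_2I_r,\qquad m_2=\operatorname{tr}(\Sigma^2)/T .$$
The eigenvalues of $\Omega$ are of order $\varsigma^2$. The term $m_2$ is easy to estimate. The difficult term, $B^\top\Sigma B$, accounts for a share of order $\eta$ of the total.

### 3.1 Estimating the noise covariance along the loadings

Split the periods into two halves $I_1$ and $I_2$.

**Algorithm 1** (with frequency $\omega\ge1$).

1. Run PCA on $I_1$ to get $\tilde F$ and $\tilde B$. Shrink each row of $\tilde B$, if necessary, to norm $8\kappa\|\tilde B\|_F/\sqrt{N\wedge T}$. Call the result $W$, with rows $w_i^\top$.
2. Cut $I_2$ into $n=\lfloor|I_2|/(r+1)\rfloor$ blocks of $r+1$ periods, with data $X_k\in\mathbb R^{N\times(r+1)}$. By a fixed measurable rule, choose a unit vector $a_k$ with $W^\top X_ka_k=0$. Set $\tilde e_k=X_ka_k$.
3. Output
$$\hat\Gamma=-\frac1\omega\sum_{i,j=1}^Nw_iw_j^\top\ \operatorname{Im}\prod_{k=1}^n\Big(1+\frac{\mathrm i\,\omega\,\tilde e_{ik}\tilde e_{jk}}{n}\Big).$$

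To see the idea, let $K$ be the second-moment matrix of $\tilde e_k$. It equals the sparse matrix $\Sigma$ plus a perturbation whose entries are mostly tiny. Since $W^\top KW=0$, the weighted sum of the perturbation is exactly $-W^\top\Sigma W$. The imaginary part of the product, divided by $\omega$, has mean close to $\sin(\omega K_{ij})/\omega$. This function preserves tiny entries and suppresses large ones.

**Proposition 1.** Under Assumptions 1–4, if $\eta\ge\varepsilon$, then for a constant $C=C(r,\kappa)$,
$$\|\hat\Gamma-W^\top\Sigma W\|=O_P\Big(\frac{\nu^2}{\eta^2}\Big[\frac{s\omega^q+e^{C\omega^2/T}}{\omega}+\frac{\omega}{N\wedge T}\Big]\Big).$$
For a small constant $c_0>0$ and
$$\omega=\min\big\{c_0\sqrt{T\log s_T},\ (sN)^{1/(2-q)}\big\},\tag{3.1}$$
the right side is $O_P(\nu^2\rho/\eta^2)$.

We use (3.1) from now on. Let $\bar\sigma^2$ be the average of $\hat\sigma_{r+1}^2,\dots,\hat\sigma_T^2$, and let $\hat F_{I_1}$ hold the rows of $\hat F$ in $I_1$. Put
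$$\hat D=\operatorname{diag}(\hat\sigma_k^2-\hat\sigma_{r+1}^2)_{k\le r},\qquad \hat m_2=\frac1T\sum_{k>r}(\hat\sigma_k^2-\bar\sigma^2)^2,\qquad \hat O=\frac{\tilde F^\top\hat F_{I_1}}{|I_1|},$$
$$\hat\Omega=\hat D^{-1}\Big\{\Big[\hat O^\top\hat\Gamma\hat O-\frac{T\hat m_2}{|I_1|}I_r\Big]_{2\kappa\|\hat D\|}+\hat m_2I_r\Big\}\hat D^{-1}.$$
Our confidence region is
$$\hat{\mathcal C}_t=\big\{f:\ (\hat f_t-f)^\top\hat\Omega^{-1}(\hat f_t-f)\le\chi^2_{1-\alpha}(r)\big\}.$$
Let $\mathcal C_t^{\rm or}$ be the infeasible region with $H^\top\Omega H$ in place of $\hat\Omega$. Estimators may be defined arbitrarily when a required inverse does not exist.

### 3.2 When inference on the factors is possible

Fix a period $t$. A *region* is a convex subset of $\mathbb R^r$ computed from $X$. It is *exact* if
$$\sup_{\mathcal P}\big|\mathbb P(f_t^*\in\mathcal C)-(1-\alpha)\big|\to0 .$$
Exactness must be paired with a bound on size. Otherwise one could obtain it by adding a large amount of artificial noise to $\hat f_t$.

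**Theorem 1.** Let Assumptions 1–4 hold.

(i) If $\min(\eta,\rho)\to0$, then $\hat{\mathcal C}_t$ is exact, its diameter is $O_P(\varsigma)$, and $\operatorname{vol}\hat{\mathcal C}_t=(1+o_P(1))\operatorname{vol}\mathcal C_t^{\rm or}$.

For the converse statements, suppose that $\min(\eta,\rho)\not\to0$ and that
$$q>0,\qquad\text{or}\qquad s=o(N),\qquad\text{or}\qquad T\log T=O(N^2).\tag{3.2}$$

(ii) No exact region has diameter $O_P(\varsigma)$.

(iii) If moreover $\theta^2\gg N/T$, then no region satisfies both
$$\liminf\,\inf_{\mathcal P}\mathbb P(f_t^*\in\mathcal C)\ge1-\alpha\qquad\text{and}\qquad\operatorname{vol}\mathcal C\le(1+o_P(1))\operatorname{vol}\mathcal C_t^{\rm or}.$$

The condition $\min(\eta,\rho)\to0$ is the one displayed in the abstract. Part (iii) shows that, for $\theta^2\gg N/T$, the threshold is unchanged if one accepts conservative coverage and asks only for the size of the oracle region.

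### 3.3 Sparse noise can imitate a factor

Let $U\in\mathbb R^{N\times r}$ have orthonormal columns, which are the normalized indicators of $r$ disjoint sets of $M=\lfloor N/r\rfloor$ units.

**Proposition 2.** There are constants $c_1,C>0$ with the following property. Suppose that either

(a) $\delta\le c_1\min(1,\rho_0)$ and $\delta\sqrt T\to\infty$, or

(b) $q>0$ and $0<\delta\le c_1\min\{1,(s/N^{1-q})^{1/q}\}$.

Then there are random covariance matrices $\Sigma_\tau$, $\tau\in[0,1]$, that always satisfy Assumption 3 and $\|\Sigma_\tau-I\|_1\le C\delta\le1/4$, and for which
$$\mathrm{TV}\big(E_\tau,\ E_0+\sqrt{\tau\delta}\,UG^\top\big)\to0\qquad\text{for every }\tau\in[0,1].$$
Here $E_\tau$ has $T$ i.i.d. $\mathcal N(0,\Sigma_\tau)$ columns given $\Sigma_\tau$, and $G$ is an independent $T\times r$ standard Gaussian matrix.

So an amount $\delta$ of variance along the loadings may belong to the factors or to the noise, and the data cannot tell which.

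## 4 Comparison with previous work

The table lists conditions for feasible inference on the factors when $q=0$.

| | Factor strength | Sparsity | Converse |
|---|---|---|---|
| Gonçalves and Perron (2020) | $\theta^2\asymp N$ | $s\ll\min(\sqrt N,\sqrt{T/\log N})$ | none |
| FYZ | $\theta\gg\frac{N\vee T}{T}\log^{3/2}(N\vee T)$ | at best $s\ll\sqrt T/\log^2(N\vee T)$ | none |
| Theorem 1 | $\theta^2\gg1+\sqrt{N/T}$ | $s\ll\min(N,\sqrt{T\log T})$; unrestricted if $\theta^2\ll N/T$ | under (3.2) |

- **Strength.** When $N\gg T$, the normal limits of FYZ and of Choi and Yuan (2024) need $\theta\gg N/T$. We need $\theta\gg(N/T)^{1/4}$. The term $m_2$ in the variance makes this possible. Second-order terms of this kind are known for independent noise (Yan, Chen and Fan, 2024).
- **Dependence.** FYZ, Gonçalves and Perron (2020), and Fresoli, Poncela and Ruiz (2024) threshold the residual covariance. Estimating $\Sigma$ in spectral norm requires $s\ll\sqrt{T/\log N}$ (Cai and Zhou, 2012). Theorem 1 shows that inference on the factors needs less. It can succeed even when $\log N\gg T$.
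- **Scope.** FYZ give finite-sample bounds, allow growing $r$ and ill-conditioned loadings, and do not need identically distributed periods. Our positive results are narrower in these respects. Our lower bounds use Gaussian data with $\|\Sigma^{1/2}\|_1\le2$, so they hold inside the benchmark setting of FYZ.

## 5 Application in econometrics: factor-augmented regression

Along with $x_t$ we now observe scalars $v_t$ and $y_t$ satisfying
$$y_t=\gamma v_t+\beta^\top f_t+u_t .$$
The coefficient $\gamma$ does not depend on the basis chosen for the factors.

**Assumption 5.** The vectors $(f_t,v_t,u_t)$ are i.i.d., centered, independent of $Z$, and have sub-Gaussian norm at most $\kappa$. The error $u_t$ is uncorrelated with $(v_t,f_t)$. The covariance of $(v_t,f_t)$ is at least $I/\kappa$, and $|\gamma|,\|\beta\|\le\kappa$.

In this section $\mathcal P$ includes Assumption 5. Let $\hat\gamma^{\rm or}$ be the least squares estimator that uses the true factors.

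Our estimator is corrected least squares (Fuller, 1987) with the proxy $W^\top x_t$. For $t\in I_2$, put $\zeta_t=(v_t,x_t^\top W)^\top$, and take the first coordinate of
$$\Big\{\frac1{|I_2|}\sum_{t\in I_2}\zeta_t\zeta_t^\top-\operatorname{diag}\big(0,[\hat\Gamma]_{\kappa\|W\|^2}\big)\Big\}^{-1}\frac1{|I_2|}\sum_{t\in I_2}\zeta_ty_t .$$
Repeat with the two halves exchanged, and let $\hat\gamma$ be the average of the two results.

**Theorem 2.** Let Assumptions 1–5 hold.

(i) If $N\lesssim T\theta^2$, then
$$\hat\gamma-\hat\gamma^{\rm or}=O_P\Big(\frac{\min(1,\rho)}{\theta^2}+\frac1{\theta\sqrt T}+\frac1T\Big).$$

(ii) There is $c>0$ such that every estimator $\tilde\gamma$ satisfies
$$\liminf\,\sup_{\mathcal P}\mathbb P\Big(|\tilde\gamma-\gamma|\ge c\Big\{\frac1{\sqrt T}+\frac{\min(1,\rho_0)}{\theta^2}\Big\}\Big)\ge\frac14 .$$

(iii) If $T\lesssim N\lesssim T\theta^2$, then $\hat\gamma$ attains the rate in (ii). In this range an estimator with $\tilde\gamma=\hat\gamma^{\rm or}+o_P(T^{-1/2})$ exists if and only if
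$$\theta^2\gg\min\Big\{\sqrt T,\ \frac{s_T}{(\log s_T)^{(1-q)/2}}\Big\},\tag{5.1}$$
and $\hat\gamma$ is then such an estimator.

The classical condition for ignoring the estimation of the factors is $\theta^2\gg\sqrt T$ (Bai and Ng, 2006, 2023). Gonçalves and Perron (2014, 2020) correct the bias at its boundary when the factors are pervasive. In the range of part (iii), the classical condition can be weakened exactly when $\rho_0\to0$, and (5.1) says by how much.

## 6 Other related works

Bai and Ng (2006) and Kim (2022) estimate $B^\top\Sigma B$ by cross-sectional HAC methods. Zhang, Barigozzi and Cho (2026) develop simultaneous inference for pervasive factors. Zhu (2019) proves impossibility results for the common component when the number of factors is unknown. Farnè (2026) studies when sparse residual links can replace a factor.

Several of our tools have earlier sources. Proxies of the form $W^\top x_t$ appear in Fan and Liao (2022). Characteristic functions were used to estimate a null distribution under sparse contamination by Jin and Cai (2007). Kotekal and Gao (2024) found the optimal rate for that problem with independent Gaussian data, and it has the same square-root-logarithmic gain as $\rho_0$. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999), and Wu and Yang (2016) combine them with Poissonization. The entries of a sample covariance matrix are dependent, so we replace the usual product argument by an interpolation over random graphs.

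## 7 Conclusions and discussions

Unknown cross-sectional dependence limits inference in two different ways. For confidence regions for the factors, it imposes a boundary that greater strength does not remove. For regression coefficients, it can be traded against strength at the rate (5.1).

Some cases remain open. Theorem 1 has no converse when (3.2) fails. Theorem 2 is shown to be sharp only for $T\lesssim N\lesssim T\theta^2$. The frequency (3.1) uses $s$ and $q$, and we have not studied how to choose it from data or how the procedures behave in finite samples. Serial dependence is not covered.

## Appendix A. The PCA estimator

Write $\Psi=\hat F-FH$, $S=F^\top F/T$ and $Y=B+EF/T$.

**Lemma 1.** Under Assumptions 1, 2 and 4:

(i) $\|\Psi\|=O_P(\varsigma\sqrt T)$, $\ H^\top H=I+O_P(\varepsilon)$, and $\hat D=H^\top B^\top BH+O_P(\varepsilon\theta^2)$.

(ii) $\hat B=YH+O_P(\varepsilon\nu)$ and $Y^\top\Sigma Y=\Xi+O_P(\varepsilon\nu^2)$.

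(iii) $\hat m_2=m_2+O_P(\varepsilon\nu^2)$.

(iv) $\hat f_t-f_t^*=H^\top(B^\top B)^{-1}\Xi^{1/2}\xi_t+o_P(\varsigma)$, where $\xi_t\Rightarrow\mathcal N(0,I_r)$ along every sequence of laws in $\mathcal P$.

*Proof.* **Step 1: part (i).** Put $m_1=\operatorname{tr}(\Sigma)/T$ and $R=E^\top E/T-m_1I$. For a unit vector $x$, the coordinates of $Zx$ are independent and sub-Gaussian with unit variance. The Hanson–Wright inequality and a net of the sphere (Vershynin, 2018) give
$$\|R\|=O_P(1+\sqrt{N/T})=O_P(\nu).$$
Hence $\|E\|=O_P(\nu\sqrt T)$. Second moments give $\|B^\top E\|=O_P(\theta\sqrt T)$ and $S=I+O_P(T^{-1/2})$. Therefore
$$X^\top X/T-m_1I=FB^\top BF^\top/T+O_P(\nu).\tag{A.1}$$
The first matrix on the right has $r$ nonzero eigenvalues, all of order $\theta^2$. The Davis–Kahan theorem gives the bound on $\Psi$. Then $H^\top SH=I-\Psi^\top\Psi/T$ gives the claim on $H$.

Let $D=\operatorname{diag}(\hat\sigma_k^2-m_1)_{k\le r}$. Multiplying (A.1) by $\hat F/\sqrt T$ on both sides gives
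$$D=H^\top SB^\top BSH+O_P(\nu)=H^\top B^\top BH+O_P(\varepsilon\theta^2).$$
Weyl's inequality gives $\max_{k>r}|\hat\sigma_k^2-m_1|=O_P(\nu)$. So $\hat D$ has the same expansion as $D$.

**Step 2: part (ii).** Since $F^\top\Psi=0$,
$$\hat B=BSH+EFH/T+E\Psi/T=YH+O_P(\varepsilon\nu).$$
Given $F$, the rows of $ZF/\sqrt T$ are independent and centered, with covariance $S$ and fourth moments $O_P(1)$. Thus
$$(EF/T)^\top\Sigma(EF/T)=m_2S+O_P(\sqrt N/T),\qquad B^\top\Sigma EF/T=O_P(\theta/\sqrt T).$$
These give the second claim.

**Step 3: part (iii).** Let $\hat R$ be $X^\top X/T-m_1I$ with its top $r$ spectral components removed. Both $\hat R$ and $R$ have norm $O_P(\nu)$, and their difference has rank at most $3r$. Also $\operatorname{tr}R=O_P(\nu)$. Hence
$$T\hat m_2=\|\hat R\|_F^2-\frac{(\operatorname{tr}\hat R)^2}{T-r}=\|R\|_F^2+O_P(\nu^2).$$
The diagonal of $R$ contributes $O_P(N/T)$. The off-diagonal part $T^{-2}\sum_{t\ne u}(e_t^\top e_u)^2$ is a U-statistic with mean $(1-1/T)\operatorname{tr}\Sigma^2$ and variance $O(N^2/T)$. This proves (iii).

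**Step 4: part (iv).** Let $P_F$ be the projection onto the columns of $F$. Apply $I-P_F$ to the identity $\hat FD=(X^\top X/T-m_1I)\hat F$. This gives
$$\Psi D=(E^\top B+RF)H+\mathcal R,$$
$$\mathcal R=E^\top B(S-I)H-P_F(E^\top BSH+RFH)+(I-P_F)R\Psi .$$
Second moments give $\|F^\top E^\top B\|=O_P(\theta\sqrt T)$ and $\|F^\top RF\|=O_P(\sqrt N)$. So $\|\mathcal R\|_F=O_P(\varepsilon\nu\sqrt T)$.

The row norms of $\mathcal R$ do not depend on the basis chosen for the top eigenspace. They are exchangeable because the periods are i.i.d. Hence row $t$ of $\mathcal R$ is $O_P(\varepsilon\nu)$.

Put $Y_{(t)}=Y-e_tf_t^\top/T$, which is independent of $z_t$. Row $t$ of $E^\top B+RF$ equals $e_t^\top Y_{(t)}+R_{tt}f_t^\top$, and $R_{tt}=O_P(\sqrt N/T)$. Therefore
$$\hat f_t-f_t^*=D^{-1}H^\top Y_{(t)}^\top e_t+O_P(\varepsilon\varsigma).$$
Set $\xi_t=\Xi^{-1/2}Y_{(t)}^\top e_t$. Given $Y_{(t)}$, this is a linear form in the independent coordinates of $z_t$. Its covariance is $I+o_P(1)$, by (ii) and $Y-Y_{(t)}=O_P(\nu/\sqrt T)$. Assumption 2 and a sub-Gaussian maximal inequality give
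$$\|\Sigma^{1/2}Y_{(t)}\|_{2,\infty}=O_P\big(\theta/\sqrt N+\sqrt{(\log N)/T}\big)=o_P(\nu).$$
Lyapunov's theorem applies, and the expansion of $D$ completes the proof. ∎

## Appendix B. Proof of Proposition 1

### B.1 Some useful lemmas

Let $H_1$ and $Y_1$ be the versions of $H$ and $Y$ on the half-sample $I_1$. Put $n_0=N\wedge T$.

**Lemma 2.** $W=Y_1H_1+O_P(\varepsilon\nu)$. If $\eta\ge\varepsilon$, then with probability tending to one,
$$\|W\|_F\le C\nu,\qquad\|W\|_{2,\infty}\le C\nu/\sqrt{n_0},\qquad\sigma_{\min}(W^\top B)\ge\theta^2/2.\tag{B.1}$$

*Proof.* By Lemma 1, with probability tending to one, $\|\tilde B\|_F\asymp\nu$, $\|\tilde B\|_F\ge\theta/2$ and $\|H_1\|\le2$. The shrinkage level $\bar w$ is then of order $\nu/\sqrt{n_0}$, and it is at least $2\|BH_1\|_{2,\infty}$.

Let $\pi_i$ be row $i$ of $(Y_1-B)H_1$. Shrinkage changes row $i$ of $Y_1H_1$ only if $\|\pi_i\|\ge\bar w/2$, and then by at most $\|\pi_i\|\le2\|\pi_i\|^2/\bar w$. The rows of $Y_1-B$ have fourth moments $O(T^{-2})$. So the total squared change is
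$$O_P\big(NT^{-2}n_0/\nu^2\big)=O_P(1).$$
Shrinkage is a contraction, and $\varepsilon\nu\ge1$. The first claim now follows from Lemma 1(ii).

Consequently $W^\top B=H_1^\top B^\top B+O_P(\varepsilon\nu\theta)$. If $\eta\ge\varepsilon$, then $\varepsilon\nu\theta\le\sqrt\varepsilon\,\theta^2$, which gives (B.1). ∎

For the rest of this appendix we condition on the first half and assume (B.1). The vectors $\tilde e_k$ are then i.i.d. Write $\tilde e$ for one of them, and put $K=\mathbb E\tilde e\tilde e^\top$ and $\Delta=K-\Sigma$.

**Lemma 3.** We have $W^\top KW=0$, $\|\Delta\|_F\lesssim1/\eta$ and $\max_i\mathbb E\tilde e_i^4\lesssim1$. For every matrix $A$,
$$\operatorname{Var}(\tilde e^\top A\tilde e)\lesssim\|A\|_F^2/\eta^2 .$$

*Proof.* The first claim holds because $W^\top\tilde e=0$. Let $\Pi=I-B(W^\top B)^{-1}W^\top$. Since $\Pi B=0$ and $\Pi\tilde e=\tilde e$,
$$\tilde e=\Pi\bar e,\qquad\bar e=\sum_ta_te_t,$$
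where the sum is over one block and $a$ is its unit vector. The factors have been removed exactly.

By (B.1), $\|\Pi-I\|_F\lesssim\eta^{-1/2}$. Each row of $\Pi$ has norm $\lesssim1+(N\eta)^{-1/2}\lesssim1$. Cauchy–Schwarz gives $\tilde e_i^2\le\sum_t(\Pi e_t)_i^2$, and the fourth-moment bound follows.

The vector $a$ depends on the noise, but it has unit length. Hence
$$\bar e^\top A\bar e-\operatorname{tr}(A\Sigma)=\sum_{t,u}a_ta_u\big\{e_t^\top Ae_u-\mathbf 1_{t=u}\operatorname{tr}(A\Sigma)\big\}.$$
Each brace has second moment $\lesssim\|A\|_F^2$, and there are $(r+1)^2$ of them. Thus
$$\mathbb E\{\bar e^\top A\bar e-\operatorname{tr}(A\Sigma)\}^2\lesssim\|A\|_F^2 .$$
By duality, $\|\mathbb E\bar e\bar e^\top-\Sigma\|_F\lesssim1$, and so $\|\Delta\|_F\lesssim1/\eta$. Applying the same inequality to $\Pi^\top A\Pi$ gives the variance bound. ∎

### B.2 Proof of Proposition 1

Fix an entry $(b,b')$ of $\hat\Gamma/\nu^2$, and put $\alpha_{ij}=W_{ib}W_{jb'}/\nu^2$. Then $|\alpha_{ij}|\le\varpi_i\varpi_j$, where $\varpi_i=\|w_i\|/\nu$ satisfies
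$$\sum_i\varpi_i^2\lesssim1,\qquad\max_i\varpi_i^2\lesssim1/n_0 .$$
The entries of $K$ and $\Sigma$ are bounded by a constant $C_0\ge1$. Let $L=\exp(C_1\omega^2/T)$ with $C_1$ large, and let $d=s\omega^q+L^2$.

**Step 1: bias.** Define $\phi(x)=\omega^{-1}\operatorname{Im}(1+\mathrm i\omega x/n)^n$. Independence of the blocks and $\sum\alpha_{ij}K_{ij}=0$ show that the bias equals
$$\sum_{i,j}\alpha_{ij}\{\Delta_{ij}-\phi(K_{ij})\}=-\sum_{i,j}\alpha_{ij}\phi(\Sigma_{ij})+\sum_{i,j}\alpha_{ij}\int_{\Sigma_{ij}}^{K_{ij}}\{1-\phi'(x)\}\,dx .\tag{B.2}$$

Let $m\le n$ and $|x|\le C_0$. The number $(1+\mathrm i\omega x/n)^m$ has argument at most $\omega|x|$ in absolute value. Its modulus lies between $1$ and $e^{\omega^2x^2/2n}\le1+Lx^2$. Since $\phi'(x)=\operatorname{Re}(1+\mathrm i\omega x/n)^{n-1}$,
$$\max\{\omega|\phi(x)|,\ |1-\phi'(x)|\}\le p(x):=\min(2,\omega|x|)+Lx^2 .$$
Put $p_{ij}=p(\Sigma_{ij})$. Assumption 3 and $\sum_j\Sigma_{ij}^2\le\kappa^2$ give
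$$\max_i\sum_j(p_{ij}+p_{ij}^2)\lesssim d .$$
By the Schur test, the first sum on the right of (B.2) is $\lesssim d/\omega$. The second is at most a constant times
$$\sum_{i,j}\varpi_i\varpi_j|\Delta_{ij}|\big(p_{ij}+\omega|\Delta_{ij}|+L\Delta_{ij}^2\big)\lesssim\|\Delta\|_F\sqrt{\frac d{n_0}}+\frac{\omega+L}{n_0}\|\Delta\|_F^2 .$$
Here we used Cauchy–Schwarz and $|\Delta_{ij}|\lesssim1$. Since $L/n_0\le\sqrt{d/n_0}\le d/\omega+\omega/n_0$, the bias is
$$\lesssim\eta^{-2}(d/\omega+\omega/n_0).$$

**Step 2: variance.** Let $\mathcal K$ be the $N^2\times N^2$ covariance matrix of $(\tilde e_i\tilde e_j)_{i,j}$. By Lemma 3, $\|\mathcal K\|\lesssim\eta^{-2}$ and its diagonal is bounded. Schur's inequality for entrywise products of positive semidefinite matrices gives
$$\|\mathcal K^{\circ m}\|\le C^m\eta^{-2}.$$
Let $P_{ij}$ be the product in Algorithm 1, and let $z_{ij}=1+\mathrm i\omega K_{ij}/n$. Independence gives
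$$\mathbb EP_{ij}\overline{P_{kl}}=\big(z_{ij}\overline{z_{kl}}+\omega^2\mathcal K_{ij,kl}/n^2\big)^n .$$
Expand by the binomial theorem. The term of order zero is the product of the means, so
$$\operatorname{Var}\Big(\sum_{i,j}\alpha_{ij}P_{ij}\Big)\le\sum_{m=1}^n\frac{(\omega^2/n)^m}{m!}\,\|\mathcal K^{\circ m}\|\sum_{i,j}\alpha_{ij}^2|z_{ij}|^{2n}\lesssim\frac{L^2}{\eta^2}.$$
The standard deviation of our entry is therefore $\lesssim L/(\eta\omega)$. With Step 1, this proves the first bound.

**Step 3: the choice (3.1).** If $\omega\le\sqrt T$, then $L\lesssim1$. Otherwise $L^2\le s_T\le s\omega^q$, provided $c_0$ is small. In both cases $d\lesssim s\omega^q$.

Directly from (3.1), $s\omega^{q-1}+\omega/N\lesssim\rho$. Finally,
$$\frac\omega T\lesssim\sqrt{\frac{\log s_T}{T}}\lesssim\frac{s_T}{\sqrt{T\log s_T}}\le\rho_0 .\tag{B.3}$$
This proves the second bound. ∎

## Appendix C. Proof of Proposition 2

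In case (b), take $\Sigma_\tau=I+\tau\delta UU^\top$. Its rows satisfy
$$\sum_j|(\Sigma_\tau)_{ij}|^q\le2+\delta^qN^{1-q}\le s$$
for small $c_1$, and the two laws coincide.

In case (a), we build $\Sigma_\tau$ independently on each of the $r$ sets of $M$ units. The remaining units get independent standard normal noise. It suffices to treat one set.

**Step 1: a differentiation formula.** Fix an even Schwartz function $\psi$ with $\int e^{\mathrm iux}\psi(x)\,dx=1$ for $|u|\le1$. Define
$$c_\psi=\int_0^\infty|\psi'|,\qquad\bar\ell=c_\psi^{-1}\int_0^\infty(1+x)|\psi'(x)|\,dx,$$
$$J=\lceil10\log(\delta\sqrt T)\rceil,\quad h=(32TJ)^{-1/2},\quad a=hJ,\quad d=2c_\psi\delta/h,\quad\mu=\delta/M .$$
Then $d\asymp\delta\sqrt{TJ}$, $\ d/J\to\infty$, and $a^2=J/(32T)\to0$.

Put $y(x)=a\sin(x/J)$. If $\varphi$ is a polynomial of degree at most $J$, then $\varphi(y(x))$ has frequencies in $[-1,1]$. Integrating its derivative against $\psi$, and then integrating by parts, gives
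$$\varphi'(0)=\frac1h\int_0^\infty-\psi'(x)\,\{\varphi(y(x))-\varphi(-y(x))\}\,dx .\tag{C.1}$$

**Step 2: the random graph.** On each pair $e=\{i,j\}$ of units, place an independent Poisson process of marks $x>0$ with intensity
$$\frac dM\,\frac{|\psi'(x)|}{c_\psi}\,dx .$$
A mark has *load* $1+\min(x,J)$, which is at least $|y(x)|/h$. The load of a unit is the sum of the loads on the pairs containing it. Condition on the event that every unit has load at most $4\bar\ell d$, and call such configurations *admissible*.

Call a unit *heavy* if its load exceeds $3\bar\ell d$. Admissibility is a decreasing event, so by the Harris–FKG inequality the conditioning can only reduce the probability that a unit is heavy (Last and Penrose, 2017, Theorem 20.4). A Chernoff bound with parameter $1/(J+1)$ then gives
$$\mathbb P(i\text{ is heavy})\le e^{-d/(J+1)}.\tag{C.2}$$
If neither endpoint of $e$ is heavy, adding any mark on $e$ preserves admissibility.

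Give the marks independent signs $\xi=\pm1$ with mean $-\tau\operatorname{sgn}\psi'(x)$. Let $\mathsf E_e$ be the symmetric matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Set
$$\Sigma_\tau=(1+\tau\mu)I+\sum_{\text{marks }(e,x)}\xi\,y(x)\,\mathsf E_e .$$
The load constraint gives $\|\Sigma_\tau-I\|_1\le\mu+4\bar\ell dh\le C\delta$ and
$$\sum_j|(\Sigma_\tau)_{ij}|^q\le2+4\bar\ell dh^q .$$
Since $\delta\sqrt T\le\rho_0\sqrt T\le s_T$, we have $dh^q\lesssim\delta(T\log s_T)^{(1-q)/2}\le c_1s$. So Assumption 3 holds for small $c_1$.

**Step 3: interpolation.** Fix $\tau_1\in(0,1]$. For $\tau\le\tau_1$, let
$$V=\Sigma_\tau+(\tau_1-\tau)\mu\mathbf 1\mathbf 1^\top .$$
For small $c_1$ we have $\|V-I\|_1\le1/4$. Let $p_V$ be the density of $T$ i.i.d. $\mathcal N(0,V)$ vectors, and let $\bar p_\tau=\mathbb Ep_V$. The two laws to be compared have densities $\bar p_0$ and $\bar p_{\tau_1}$.

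The law of the unsigned marks does not depend on $\tau$. The nonrandom part of $V$ has derivative $-\mu\sum_e\mathsf E_e$. Differentiating the law of the signs contributes
$$\mathbb E\sum_{\text{marks }(e,x)}-\tfrac12\operatorname{sgn}\psi'(x)\,\big\{p_{V^-+y(x)\mathsf E_e}-p_{V^--y(x)\mathsf E_e}\big\},$$
where $V^-$ is $V$ with that mark removed.

Now apply the Mecke formula (Last and Penrose, 2017, Theorem 4.1). Removing a mark preserves admissibility, and $d/(2c_\psi M)=\mu/h$. We obtain
$$\partial_\tau\bar p_\tau=\mu\,\mathbb E\sum_e\Lambda_e\big(y\mapsto p_{V+y\mathsf E_e}\big),\tag{C.3}$$
where
$$\Lambda_e(\varphi)=\frac1h\int_{\mathcal A_e}-\psi'(x)\{\varphi(y(x))-\varphi(-y(x))\}\,dx-\varphi'(0).$$
Here $\mathcal A_e$ is the set of marks that can be added on $e$ without violating admissibility.

Write $\lambda_{e,m}=\Lambda_e(y^m)$. Then $\lambda_{e,0}=0$. Since $|y(x)|\le\min(hx,a)$, we have $|\lambda_{e,m}|\le Ca^{m-1}$ for $m\ge1$. By (C.1), $\lambda_{e,m}=0$ for $m\le J$ whenever $e$ has no heavy endpoint.

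**Step 4: the terms in (C.3) are nearly orthogonal.** Let $\Theta=V^{-1}$, so that $\|\Theta\|_1\le4/3$. For $|y|,|y'|\le a$, a Gaussian integral gives
$$\int\frac{p_{V+y\mathsf E_e}\;p_{V+y'\mathsf E_{e'}}}{p_V}=\det\big(I-yy'\,\Theta\mathsf E_e\Theta\mathsf E_{e'}\big)^{-T/2}=:\sum_{m\ge0}c_m(e,e')(yy')^m .$$

Let $e=\{i,j\}$ and $e'=\{k,l\}$. The nonzero eigenvalues of $\Theta\mathsf E_e\Theta\mathsf E_{e'}$ are among the two roots of
$$z^2-2(\Theta_{ik}\Theta_{jl}+\Theta_{il}\Theta_{jk})z+(\Theta_{ik}\Theta_{jl}-\Theta_{il}\Theta_{jk})^2 .$$
Both roots have modulus at most
$$g_{ee'}=2\big(|\Theta_{ik}\Theta_{jl}|+|\Theta_{il}\Theta_{jk}|\big).$$
Hence $|c_m(e,e')|\le b_mg_{ee'}^m$, where $b_m=\binom{T+m-1}{m}$. Moreover $\sum_{e'}g_{ee'}\le2\|\Theta\|_1^2\le4$.

By the Schur test,
$$\int\frac{\{\sum_e\Lambda_e(p_{V+y\mathsf E_e})\}^2}{p_V}=\sum_{m\ge1}\sum_{e,e'}c_m(e,e')\lambda_{e,m}\lambda_{e',m}\le\sum_{m\ge1}b_m4^m\sum_e\lambda_{e,m}^2 .$$
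We have $\sum_mb_m(16a^2)^m=(1-16a^2)^{-T}\le e^J$. Therefore
$$\sum_{m>J}b_m(4a^2)^m\le(e/4)^J,\qquad\sum_mb_m(4a^2)^m\le e^J .$$
Use the first bound for pairs with no heavy endpoint, and the second for all other pairs. Then (C.2), (C.3) and Cauchy–Schwarz give
$$\|\partial_\tau\bar p_\tau\|_{L^1}^2\lesssim\frac{\mu^2M^2}{a^2}\big\{(e/4)^J+e^{J-d/(J+1)}\big\}\lesssim d^2\big\{(e/4)^J+e^{J-d/(J+1)}\big\}.$$
With $x=\delta\sqrt T\to\infty$, we have $d\asymp x\sqrt{\log x}$ and $(e/4)^J\le x^{-3}$. So the right side tends to zero. Integrating over $\tau\in[0,\tau_1]$ completes the proof. ∎

## Appendix D. Proof of Theorem 1

**Step 1: part (i).** Lemmas 1 and 2 give $\hat O=H_1^\top H+O_P(\varepsilon)$ and
$$W^\top\Sigma W=H_1^\top\Big(B^\top\Sigma B+\frac{Tm_2}{|I_1|}I_r\Big)H_1+O_P(\varepsilon\nu^2).$$
If $\eta\ge\varepsilon$, Proposition 1 and Lemma 1(iii) yield
$$\hat O^\top\hat\Gamma\hat O-\frac{T\hat m_2}{|I_1|}I_r=H^\top B^\top\Sigma BH+O_P\big(\nu^2(\varepsilon+\rho/\eta^2)\big).$$
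With probability tending to one, $H^\top B^\top\Sigma BH$ lies between $0$ and $2\kappa\|\hat D\|I$. So truncation does not increase the Frobenius error. It also makes the error $O_P(\theta^2)=O_P(\eta\nu^2)$, whether or not $\eta\ge\varepsilon$. Using Lemma 1(i),
$$\|\hat\Omega-H^\top\Omega H\|=O_P\big(\varsigma^2\{\varepsilon+\min(\eta,\rho/\eta^2)\}\big).$$
This is $o_P(\varsigma^2)$, because $\min(\eta,\rho/\eta^2)\le\min(\eta,\rho^{1/3})$.

The claims on diameter and volume follow. By Lemma 1(iv), the quadratic form defining $\hat{\mathcal C}_t$ equals $\|\xi_t\|^2+o_P(1)$ at $f_t^*$. This gives exactness.

**Step 2: one panel with many explanations.** Let $\delta$ satisfy the hypotheses of Proposition 2, and put $\lambda=2\theta^2$. Let $F_0$ and $G$ be standard Gaussian $T\times r$ matrices, independent of each other and of $(\Sigma_0,E_0)$. Define
$$X=\sqrt\lambda\,UF_0^\top+E_0 .$$
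With $\sigma_\tau^2=\tau\delta/\lambda$, put
$$F_\tau=\sqrt{1-\sigma_\tau^2}\,F_0+\sigma_\tau G,\qquad G_\tau=\sigma_\tau F_0-\sqrt{1-\sigma_\tau^2}\,G .$$
These are again independent standard Gaussian matrices, and
$$X=\sqrt{\lambda-\tau\delta}\;UF_\tau^\top+\big(E_0+\sqrt{\tau\delta}\,UG_\tau^\top\big).\tag{D.1}$$

The binomial series gives $\|\Sigma_\tau^{1/2}\|_1\le2$. So for large $\kappa$, the Gaussian model with loadings $\sqrt{\lambda-\tau\delta}\,U$ and noise covariance $\Sigma_\tau$ belongs to $\mathcal P$. By Proposition 2, the law of $(X,F_\tau)$ is within $o(1)$ in total variation of a mixture of laws in $\mathcal P$. For $\tau=0$ it is exactly such a mixture.

Let $H_\tau$ be the matrix $H$ computed with $F_\tau$. Since $G$ is independent of $(X,F_0)$, both $G^\top\hat F$ and $G^\top F_0$ are $O_P(\sqrt T)$. Hence $H_\tau=H_0+O_P(\sigma_\tau^2+\sigma_\tau/\sqrt T)$. The target under explanation $\tau$ is therefore
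$$H_\tau^\top f_{\tau,t}=H_0^\top(f_{0,t}+\sigma_\tau g_t)+o_P(1/\theta),\tag{D.2}$$
where $g_t^\top$ is row $t$ of $G$.

**Step 3: part (ii).** Pass to a subsequence along which $\eta$ and $\rho$ are bounded away from zero. Then $\varsigma\asymp1/\theta$. By (3.2), along a further subsequence either $\rho_0\gtrsim1$, or $q>0$ and $s\gtrsim N^{1-q}$. So we may take $\delta$ to be a small positive constant.

Suppose that $\mathcal C$ is exact with diameter $O_P(\varsigma)$. The set
$$\mathcal C'=\sqrt{\lambda/\delta}\,(\mathcal C-H_0^\top f_{0,t})$$
is convex, depends only on $(X,F_0)$, and has diameter $O_P(1)$.

By Lemma 1(i), $H_0$ is within $o_P(1)$ of an orthogonal matrix that depends only on $(X,F_0)$. So $H_0^\top g_t=g+o_P(1)$, where $g\sim\mathcal N(0,I_r)$ is independent of $\mathcal C'$.

The Gaussian measure of the $u$-neighborhood of the boundary of a convex set is $O(u)$, uniformly over convex sets (Ball, 1993). Exactness and (D.2) thus imply
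$$\mathbb P(\sqrt\tau\,g\in\mathcal C')\to1-\alpha\qquad\text{for every }\tau\in(0,1].$$

The functions $y\mapsto\mathbb P(y\in\mathcal C')$ take values in $[0,1]$. Along a subsequence they converge weak-* in $L^\infty(\mathbb R^r)$ to some function $\pi$. Then, for every $\tau>0$,
$$\mathbb P(\sqrt\tau\,g\in\mathcal C')\to Q(\tau):=\int\pi(y)\,(2\pi\tau)^{-r/2}e^{-\|y\|^2/2\tau}\,dy .$$
The function $Q$ is real analytic on $(0,\infty)$ and equals $1-\alpha$ on $(0,1]$. So it equals $1-\alpha$ everywhere.

On the other hand, for every $A>0$,
$$Q(\tau)\le\limsup\mathbb P(\operatorname{diam}\mathcal C'>A)+CA^r\tau^{-r/2}.$$
Taking first $A$ and then $\tau$ large gives a contradiction.

**Step 4: part (iii).** Use the same subsequence, with $\tau=1$. Let $H_{(t)}$ be the coefficient in the regression of $\hat F$ on $F_0$ with period $t$ omitted. The leave-one-out formula for least squares gives $H_0-H_{(t)}=O_P(\varsigma/T)$. So $H_{(t)}$ may replace $H_0$ in (D.2).

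Condition on $X$, $\Sigma_0$ and $(f_{0,u})_{u\ne t}$, which fixes $H_{(t)}$ and $\mathcal C$. The vector $f_{0,t}+\sigma_1g_t$ is then Gaussian with covariance
$$\Omega'=(I+\lambda U^\top\Sigma_0^{-1}U)^{-1}+(\delta/\lambda)I .$$
Since $\|\Sigma_0-I\|\le C\delta$,
$$\lambda\Omega'=U^\top\Sigma_0U+\delta I+O(\delta^2)+o(1).$$
Since $N/T\ll\theta^2$, the matrix $\Omega$ of explanation $0$ satisfies $\lambda\Omega=U^\top\Sigma_0U+o(1)$. For small $\delta$ it follows that $\Omega'\succeq(1+\delta/2)\Omega$ eventually.

Suppose that $\mathcal C$ satisfies the volume bound. We apply that bound under explanation $0$. Among sets of a given volume, a level set of a Gaussian density has the largest probability. As in Step 3, convexity lets us ignore the remainder in (D.2). The coverage under explanation $1$ is therefore at most
$$\mathbb P\Big(\chi^2(r)\le\frac{\chi^2_{1-\alpha}(r)}{1+\delta/2}\Big)+o(1).$$
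The limit is less than $1-\alpha$, so the coverage requirement fails. ∎

## Appendix E. Proof of Theorem 2

**Step 1: part (i).** Here $\eta\asymp1$ and $\nu\asymp\theta$. The estimator is unchanged if we divide the proxy by $\theta^2$ and its correction by $\theta^4$. Write
$$W^\top x_t/\theta^2=Qf_t+n_t,\qquad Q=W^\top B/\theta^2,\qquad n_t=W^\top e_t/\theta^2 .$$
Condition on $I_1$ and assume (B.1). The singular values of $Q$ are of order one. For $t\in I_2$, the vectors $n_t$ are i.i.d., centered, and independent of $(f_t,v_t,y_t)$. Their covariance is $W^\top\Sigma W/\theta^4$, and their fourth moments are $O(\theta^{-4})$.

Sample cross-moments of $n_t$ with $(f_t,v_t,y_t)$ are thus $O_P(1/(\theta\sqrt T))$. Since $W^\top\Sigma W\preceq\kappa\|W\|^2I$, Proposition 1 gives
$$\frac1{|I_2|}\sum_{t\in I_2}n_tn_t^\top-\frac{[\hat\Gamma]_{\kappa\|W\|^2}}{\theta^4}=O_P\Big(\frac1{\theta^2\sqrt T}+\frac{\min(1,\rho)}{\theta^2}\Big).$$
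So the corrected normal equations differ from those for regressing $y_t$ on $(v_t,Qf_t)$ by
$$O_P\Big(\frac1{\theta\sqrt T}+\frac{\min(1,\rho)}{\theta^2}\Big).$$
The latter equations are well-conditioned, and the first coordinate of their solution is the oracle estimator on $I_2$.

Each oracle estimator equals $\gamma$ plus the average of a common influence function plus $O_P(1/T)$. Hence the two half-sample oracles average to $\hat\gamma^{\rm or}+O_P(1/T)$. This proves (i).

**Step 2: part (ii).** In a Gaussian model with $\Sigma=I$, the values $\gamma=0$ and $\gamma=c'/\sqrt T$ give laws at total variation distance $O(c')$. This yields the term $T^{-1/2}$.

Let $\delta=c_1\min(1,\rho_0)$. Along subsequences where $\delta\sqrt T$ is bounded, the other term is $o(T^{-1/2})$. So assume $\delta\sqrt T\to\infty$, and use the construction (D.1) with $\tau=1$.

Let $\phi_{\tau,t}$ and $g_{t1}$ be the first coordinates of $f_{\tau,t}$ and $g_t$. Take independent standard normal variables $\epsilon_t$ and $u_t$, and define
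$$v_t=\phi_{1,t}+\epsilon_t,\qquad y_t=\phi_{1,t}+u_t .$$
These are independent of the noise term in (D.1). With factors $F_1$, the data are therefore within $o(1)$ in total variation of a mixture of laws in $\mathcal P$ with $\gamma=0$.

In terms of $F_0$, the same variables are
$$v_t=\sqrt{1-\sigma_1^2}\,\phi_{0,t}+\sigma_1g_{t1}+\epsilon_t,\qquad y_t=\sqrt{1-\sigma_1^2}\,\phi_{0,t}+\sigma_1g_{t1}+u_t .$$
They are independent of $E_0$. Projecting $y_t$ on $(v_t,f_{0,t})$ shows that the data are exactly a mixture of laws in $\mathcal P$ with
$$\gamma=\gamma_0:=\frac{\sigma_1^2}{1+\sigma_1^2}\asymp\frac{\delta}{\theta^2}.$$
Every estimator therefore has error at least $\gamma_0/2$, with probability at least $1/2-o(1)$, under one of the two mixtures. This proves (ii).

**Step 3: part (iii).** We have
$$(s/N^{1-q})^{1/(2-q)}=\min_{\omega>0}\max\big(s\omega^{q-1},\ \omega/N\big).$$
When $N\gtrsim T$, take $\omega=\sqrt{T\log s_T}$ and use (B.3). This gives $\rho\lesssim\rho_0$, so the rates in (i) and (ii) match.

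Condition (5.1) says that $\sqrt T\min(1,\rho_0)/\theta^2\to0$. It is sufficient by (i).

Suppose that it fails. Along a subsequence, $\delta\sqrt T\to\infty$ and $\gamma_0\ge3c'/\sqrt T$ for some $c'>0$. Under each explanation in Step 2, $\sqrt T(\hat\gamma^{\rm or}-\gamma)$ is asymptotically normal, with mean zero and bounded variance. If $\tilde\gamma=\hat\gamma^{\rm or}+o_P(T^{-1/2})$ uniformly over $\mathcal P$, then the events
$$\{\tilde\gamma\le c'/\sqrt T\}\qquad\text{and}\qquad\{\tilde\gamma\ge\gamma_0-c'/\sqrt T\}$$
both have limiting probability above $1/2$ under the same law of the data. They are disjoint, which is a contradiction. ∎
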